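\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}

\begin{document}

\title{Model-free Adaptive Control of Pure-feedback Nonlinear Systems with Vanishing and Sign-changing Control Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a time-invariant state feedback controller with one scalar adaptive state for pure-feedback systems with unknown nonlinearities. It uses no bounding functions and no control directions, and the control coefficients may vanish or change sign. Two assumptions are made. First, each block of the state can be driven arbitrarily fast in any direction by some value of the next block, uniformly in the uncertain parameter. Second, some unknown member of a fixed countable family of feedbacks stabilizes the origin locally, in a sense implied by uniform exponential stability. Then, from every initial state, all signals are bounded, the state and the input tend to zero, and the adaptive state has a bound independent of the initial state. For the family of rational linear feedbacks the controller is smooth on its open domain and depends only on the block dimensions. It covers the whole class of Hou, Deng and Duan, and every time-invariant $\mathcal C^1$ triangular system with surjective links and a stabilizable linearization at the equilibrium. We also show that neither the adaptive state nor the restriction to a proper domain can be avoided by a continuous controller. No convergence rate or transient bound on the input is claimed.
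\end{abstract}

\section{Introduction}

Backstepping is the standard tool for the adaptive control of lower triangular systems (Krsti\'c, Kanellakopoulos and Kokotovi\'c, 1995). It has been extended to nonlinear parameterizations (Lin and Qian, 2002) and, through the gains of Nussbaum (1983), to unknown control directions (Ye and Jiang, 1998). For a class of systems with unknown control coefficients, a single update law is known to suffice (Zhang and Liu, 2011). These designs rely on known functions that describe or dominate the nonlinearities.

In a pure-feedback system the next state enters each equation non-affinely. Designs based on function approximation, such as that of Wang, Hill, Ge and Chen (2006), work on compact sets. Hou, Deng and Duan (2015) obtained a global result: with $n$ adaptive gains, all signals are bounded and the state converges to zero. Their theorem requires control coefficients that are bounded away from zero and have known signs. It also requires known bounding functions for the drift terms and the control coefficients.

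Two lines of research relax such hypotheses. The first dispenses with bounding functions by using barriers, as in funnel control (Ilchmann, Ryan and Sangwin, 2002). Bechlioulis and Rovithakis (2014) achieve practical tracking for unknown pure-feedback systems with known directions. With unknown directions and nonparametric uncertainty, Li and Liu (2018) obtain convergence at a prescribed rate by a time-varying scheme, and Zheng, Wang, Chen and Xie (2020) obtain finite-time convergence by logic-based switching. To our knowledge, the results in this line need nonvanishing coefficients for the virtual controls. Berger, Ilchmann and Ryan (2021) allow dead zones and sign changes, but only at the actual input of an $r$th order equation. They assume a high-gain property that is uniform on compact sets, and they obtain exact convergence through an unbounded funnel function.

The second line drops the condition on the coefficients. In the generalized triangular form, each right-hand side is only required to be surjective in the next state. Such systems are controllable (Korobov and Pavlichkov, 2005). Under a regularity condition at the equilibrium they are stabilizable by time-periodic feedback (Pavlichkov and Ge, 2009), and robust and adaptive versions are available (Dashkovskiy and Pavlichkov, 2010, 2016). These controllers are built from a model of the plant.

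In this paper we solve the stabilization problem of Hou et al.\ with neither a model nor a nonvanishing condition on the coefficients. Under one condition at infinity and one local stabilizability condition (Assumptions 1 and 2), a controller with a single bounded adaptive state drives the state to zero. For the plants of Hou et al., this removes the knowledge of the signs and of the bounding functions, and it reduces the number of update laws from $n$ to one. The same smooth controller works for all time-invariant $\mathcal C^1$ plants in generalized triangular form with a stabilizable linearization. We know of no earlier model-free stabilizer for that class. A continuous version handles unknown rational powers.

Several ingredients are borrowed. The nested barriers and the initially infinite funnel come from the funnel and prescribed performance literature above. Probing by a surjective function of the barrier is used by Berger et al.\ (2021). Searching through a countable family of feedbacks is the idea of M\aa rtensson (1985) and of Fu and Barmish (1986). What we add is a way to bring an unknown singular plant arbitrarily close to the origin, so that a purely local search can succeed. Barriers alone do not achieve this: holding $x_i$ near zero may leave $x_{i+1}$ near a distant zero of the $i$th right-hand side.

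\section{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
\dot x_i=f_i(\bar x_i,x_{i+1},\theta(t)),\quad i=1,\dots,n,\qquad y=x_1 .
\end{equation}
Here $x_i\in\R^{d_i}$, $\bar x_i=(x_1,\dots,x_i)$, the state is $x=\bar x_n\in\R^d$, and the input is $u=x_{n+1}\in\R^{d_{n+1}}$. The functions $f_i$ are continuous and unknown. The signal $\theta$ is measurable and takes values in an unknown compact set $\Theta$. We abbreviate (\ref{sys}) as $\dot x=f(x,u,\theta)$, and $|\cdot|$ is the Euclidean norm. Solutions are meant in the sense of Carath\'eodory. They need not be unique, and our statements apply to all of them.

\medskip\noindent\textbf{Assumption 1:} For every $i$, every $\bar x_i$ and every unit vector $e\in\R^{d_i}$,
\[
\inf_{v\in\R^{d_{i+1}}}\ \max_{\theta\in\Theta}\ \langle e,f_i(\bar x_i,v,\theta)\rangle=-\infty .
\]

A \emph{library} is a nonempty countable family $\mathcal K$ of continuous maps $\kappa:\R^d\to\R^{d_{n+1}}$ with $\kappa(0)=0$. The main example is the family $\mathcal K_{\rm lin}$ of all linear maps with rational entries.

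\medskip\noindent\textbf{Assumption 2:} There is an unknown $\kappa^*\in\mathcal K$ with the following property. For each $\eta>0$ there is $\delta>0$ such that every solution of $\dot x=f(x,\kappa^*(x),\theta(t))$ on any interval $[t_1,t_2]\subset[0,\infty)$ with $|x(t_1)|\le\delta$ satisfies
\[
\max_{[t_1,t_2]}|x|\le\eta,\qquad \int_{t_1}^{t_2}|x|^2\,dt\le\eta .
\]

We study the globally asymptotic state stabilization problem in the sense of Hou et al.\ (2015).

\medskip\noindent\textbf{GASS Problem:} Given only $d_1,\dots,d_{n+1}$ and $\mathcal K$, find a controller such that, for every system satisfying Assumptions 1 and 2 and every $x(0)\in\R^d$, all closed-loop signals are bounded on $[0,\infty)$ and $x(t)\to0$.

\begin{remark}
Assumption 1 is pointwise: the useful values of $v$ may depend on $\bar x_i$ and $e$. Nothing is required of $\partial f_i/\partial x_{i+1}$. If $f_i$ does not depend on $\theta$, the assumption holds whenever $f_i(\bar x_i,\cdot)$ is surjective, or just has an image with convex hull $\R^{d_i}$. Assumption 2 is local. It holds if $\kappa^*$ makes the origin locally exponentially stable, uniformly in the initial time. Section 3.3 verifies both assumptions for concrete classes.
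\end{remark}

\section{Main results}

We first define the controller and prove that it solves the GASS problem. We then identify classes of plants that it covers, and show that some of its features are unavoidable.

\subsection{Control Scheme}

\textbf{\emph{Step 0 (design functions):}} Fix a smooth nondecreasing function $S$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$, and $1$ on $[1,\infty)$. For $|\xi|<1$, $h\ge0$, $\lambda\in[0,1]$ and $\sigma\ge0$, put
\begin{gather*}
h(\xi)=\frac{|\xi|^2}{1-|\xi|^2},\qquad H(h,\lambda)=h\,[1-(1-\lambda)S(\lambda h)],\\
w(\sigma)=\frac1{1+\sigma S(\sigma-1)},\qquad \chi(x)=1-S\Big(\frac{16|x|^2-1}{3}\Big).
\end{gather*}
The function $w$ equals $1$ on $[0,1]$ and decreases to $0$. The cutoff $\chi$ equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. Moreover,
\begin{equation}\label{H}
0\le H\le h,\qquad H(h,0)=H(h,1)=h,\qquad H(h,\lambda)=\lambda h\ \text{ if }\lambda h\ge1 .
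\end{equation}

Let $M(1),M(2),\dots$ be a sequence of positive integers in which every positive integer occurs infinitely often. For each $i$ choose a smooth curve $P_i:[0,\infty)\to\R^{d_{i+1}}$ that vanishes on $[0,1]$ and has these properties for every integer $l\ge1$:
\begin{itemize}
\item $|P_i|\le M(l)$ on $[l,l+1]$;
\item for every $v$ with $|v|\le M(l)$, there is $\sigma\in(l,l+1)$ with $|P_i(\sigma)-v|<1/M(l)$.
\end{itemize}
It suffices to visit the points of a finite net of the ball one after another, resting at the origin between visits. Finally, let $\kappa_1,\kappa_2,\dots$ be a sequence in $\mathcal K$ in which every member occurs infinitely often.

\medskip\noindent\textbf{\emph{Step 1 (schedule):}} The adaptive state $k\in\R$ determines functions $\mu_i,\lambda_i,\beta_1,\beta_2$. For $k\le5$ put $\mu_i=S(k)$, $\lambda_i=1$ and $\beta_1=\beta_2=0$.

For $j\ge1$, the interval $5j\le k\le5j+5$ is called \emph{round} $j$. In it we write
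\[
s=k-5j,\qquad \varepsilon=\frac1{(2n+1)j},\qquad a_i=1+2(i-1)\varepsilon\quad(i=1,\dots,n+1),
\]
so that $a_{n+1}+\varepsilon\le2$. Define
\begin{align*}
\mu_i&=1+\Big(\frac1\varepsilon-1\Big)S(s)\Big[1-S\Big(\frac{s-a_i-\varepsilon}{\varepsilon^2}\Big)\Big],\\
\lambda_i&=S\Big(\frac{s-a_i}{\varepsilon}\Big)\ \text{ if }a_i<s\le a_i+\varepsilon,\qquad \lambda_i=1\ \text{ otherwise},\\
\beta_1&=S\Big(\frac{s-a_{n+1}}{\varepsilon}\Big)[1-S(s-4)],\qquad
\beta_2=S(s-2)[1-S(s-4)].
\end{align*}
Thus $1\le\mu_i\le1/\varepsilon$ throughout the round. We have $\mu_i=1/\varepsilon$ for $1\le s\le a_i+\varepsilon$, and $\mu_i=1$ for $s\ge a_i+\varepsilon+\varepsilon^2$.

The functions $\mu_i,\beta_1,\beta_2$ are smooth in $k$. The function $\lambda_i$ is positive and left continuous. It is smooth except at $s=a_i$, where it restarts from $0$. Since $H(h,0)=H(h,1)$, the composite $H(h,\lambda_i(k))$ is smooth in $(h,k)$.

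\medskip\noindent\textbf{\emph{Step 2 (virtual controls):}} Set $\sigma_0=0$ and $\alpha_0=0$. For $i=1,\dots,n$ define
\begin{equation}\label{virt}
\gamma_i=\frac{\mu_i(k)}{w(\sigma_{i-1})},\quad
\xi_i=\gamma_i(x_i-\alpha_{i-1}),\quad
\sigma_i=H\big(h(\xi_i),\lambda_i(k)\big),\quad
\alpha_i=P_i(\sigma_i).
\end{equation}
Let $D_i$ be the set of $(\bar x_i,k)$ for which this recursion gives $|\xi_1|<1,\dots,|\xi_i|<1$, and put $D=D_n$. Each $D_i$ is open, and $\xi_i,\sigma_i,\alpha_i$ are smooth on it. Because $\mu_i(0)=0$, the set $D$ contains $\R^d\times\{0\}$.

\medskip\noindent\textbf{\emph{Step 3 (control and update laws):}} On $D$, with $j$ the current round, let
\begin{align}
u&=\alpha_n+\beta_1(k)\chi(x)\kappa_j(x),\label{u}\\
\dot k&=1-\beta_2(k)\chi(x)(1-|x|^2),\qquad k(0)=0 .\label{k}
\end{align}
For $k\le5$ the second term of (\ref{u}) is absent. The right-hand sides are continuous on $D$, and they are $\mathcal C^\infty$ if all members of $\mathcal K$ are.

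Three properties follow from the definitions.
\begin{itemize}
\item[(P1)] We have $\min\{1,|x|^2\}\le\dot k\le1$. Also $\dot k=1$ for $k\le5$, and for $s\le2$ in every round.
\item[(P2)] Suppose $\mu_l=1$ and $|x_l|\le1/2$ for all $l\le i$. Then, successively for $l\le i$, we get $\xi_l=x_l$, $\sigma_l\le h(\xi_l)\le1/3$, $\alpha_l=0$ and $w(\sigma_l)=1$.
\item[(P3)] If $h(\xi_i)\ge1$ for some $i$, then $u=\alpha_n$ and $\dot k=1$.
\end{itemize}
To see (P3), note that $\beta_1\chi\ne0$ or $\beta_2\chi\ne0$ forces $|x|\le1/2$ and $\mu_l=1$ for all $l$. Then (P2) gives $h(\xi_l)\le1/3$ for all $l$.

\subsection{Stability Analysis}

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold, and apply the controller (\ref{virt})--(\ref{k}) to system (\ref{sys}). There is a constant $K$, independent of $x(0)$, such that for every $x(0)\in\R^d$ every maximal solution has the following properties.
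\begin{itemize}
\item[(i)] It exists on $[0,\infty)$ and stays in a compact subset of $D$. In particular, all closed-loop signals are bounded.
\item[(ii)] $x(t)\to0$ and $u(t)\to0$ as $t\to\infty$.
\item[(iii)] $k(t)$ converges to a limit $k_\infty$, and $\int_0^\infty\min\{1,|x|^2\}\,dt\le k_\infty\le K$.
\item[(iv)] $|y(t)|<1$ for all $t\ge1$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas that use only Assumption 1. The first is the barrier estimate. Since the useful value of $x_{i+1}$ depends on the state, a single layer of the barrier can be crossed. We show that infinitely many layers each take a fixed positive time to cross.

\begin{lemma}\label{barrier}
Fix $i$ and $C\ge1$. There is a number $\Lambda$, depending only on $f_i$, $\Theta$, $C$ and the design functions, with the following property.

Let $J$ be an interval containing its left endpoint $t_0$. Let $X,\xi,\lambda$ be locally absolutely continuous on $J$, with $|\xi|<1$ and $0\le\lambda\le1$. Let $v,\theta,\gamma$ be measurable, with $\theta\in\Theta$ and $1/C\le\gamma\le C$. Put $\ell=\lambda h(\xi)$ and $F=f_i(X,v,\theta)$. Suppose that
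\begin{itemize}
\item[(a)] $|X|\le C$, $|\dot X|\le C(1+|F|)$, $|\dot\lambda|\le C$ and $|\dot\xi-\gamma F|\le C$ almost everywhere;
\item[(b)] $|v-P_i(\ell)|\le Cw(\ell)$ whenever $\ell\ge1$;
\item[(c)] $\ell(t_0)\le C$, and the set $\{t\in J:\ell(t)\ge1\}$ has measure at most $C$.
\end{itemize}
Then $\ell\le\Lambda$ on $J$.
\end{lemma}

\begin{proof}
Let $Q=\{(X,\xi):|X|\le C,\ 1/2\le|\xi|^2\le1\}$. At each point of $Q$, Assumption 1 gives a value $v$ with $\langle\xi,f_i(X,v,\theta)\rangle<-2C^2$ for all $\theta\in\Theta$. Since $\Theta$ is compact, this inequality persists under small changes of $(X,\xi,v)$. A finite covering of $Q$ therefore gives $\delta\in(0,1]$ and an integer $m\ge1/\delta$ with the following property. For every $q_0\in Q$ there is $v_0$ with $|v_0|\le m$ such that
\begin{equation}\label{push}
\langle\xi,f_i(X,v,\theta)\rangle<-2C^2\quad\text{if } |(X,\xi)-q_0|\le\delta,\ |v-v_0|\le2\delta,\ \theta\in\Theta .
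\end{equation}

Call an integer $l$ \emph{good} if $M(l)=m$, $l>C$ and $Cw(l)\le\delta$. There are infinitely many good integers. Let $F_0$ bound $|f_i|$ for $|X|\le C$, $|v|\le m+1$ and $\theta\in\Theta$, and put $L=2C(1+F_0)$.

Let $l$ be good. A \emph{passage} through $[l,l+1]$ is an interval $[t_a,t_b]$ with $\ell(t_a)=l$, $\ell(t_b)=l+1$ and $l<\ell<l+1$ in between. We claim that every passage lasts longer than $\delta/L$.

During a passage, (b) gives $|v-P_i(\ell)|\le\delta$, so $|v|\le m+1$. By (a), $(X,\xi)$ is then Lipschitz with constant $L$. Also $q_0=(X,\xi)(t_a)$ lies in $Q$, because $h(\xi)\ge\ell\ge1$. Suppose that $t_b-t_a\le\delta/L$. Then $|(X,\xi)-q_0|\le\delta$ throughout the passage. Take $v_0$ as in (\ref{push}), and take $\sigma^*\in(l,l+1)$ with $|P_i(\sigma^*)-v_0|<\delta$. The function
\[
G=|\xi|^2-\frac{\sigma^*}{\sigma^*+\lambda}=\frac{(1-|\xi|^2)(\ell-\sigma^*)}{\sigma^*+\lambda}
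\]
is negative at $t_a$ and positive at $t_b$. Let $t_c$ be its last zero in $[t_a,t_b]$, so that $G>0$ on $(t_c,t_b]$.

Near $t_c$, the level $\ell$ is close to $\sigma^*$. Hence $|P_i(\ell)-v_0|<\delta$ and $|v-v_0|\le2\delta$ there. By (\ref{push}), (a) and $\sigma^*>1$, almost everywhere near $t_c$,
\[
\dot G=2\langle\xi,\dot\xi\rangle+\frac{\sigma^*\dot\lambda}{(\sigma^*+\lambda)^2}\le-4C+2C+C<0 .
\]
This contradicts $G>0$ on $(t_c,t_b]$ and proves the claim.

Choose an integer $N\ge CL/\delta$, and let $\Lambda$ be one more than the $N$th good integer. If $\ell$ exceeded $\Lambda$, then, starting from $\ell(t_0)\le C$, it would make $N$ passages with disjoint interiors. Their total duration would exceed $C$, contrary to (c).
\end{proof}

\begin{lemma}\label{compact}
If $k$ is bounded along a maximal solution defined on $[0,t_f)$, then the solution stays in a compact subset of $D$, and $t_f=\infty$.
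\end{lemma}

\begin{proof}
By (P1), $k$ increases to a finite limit $k_*>0$. Choose $t_0\in(0,t_f)$ so that every $\lambda_i$ is Lipschitz on $I=[k(t_0),k_*]$. This is possible because the jumps of $\lambda_i$ are isolated and $\lambda_i$ is left continuous. On $I$, all $\lambda_i$ and $\mu_i$ have positive lower bounds.

For $k>0$ the recursion (\ref{virt}) can be inverted by $x_l=\alpha_{l-1}+\xi_l/\gamma_l$, so $\bar x_i$ is a continuous function of $(\xi_1,\dots,\xi_i,k)$. Hence, for $\rho<1$, the conditions $k\in I$ and $|\xi_1|,\dots,|\xi_i|\le\rho$ define a compact subset of $D_i$.

We show by induction on $i$ that $\sup|\xi_i|<1$ on $J=[t_0,t_f)$. Assume this for all smaller indices. Then $(\bar x_{i-1},k)$ stays in a compact subset of $D_{i-1}$; for $i=1$ this just means $k\in I$. Consequently $\alpha_{i-1}$, $\gamma_i$ and $1/\gamma_i$ are bounded. Since $|\xi_i|<1$, the vector $\bar x_i$ is bounded, and so are $\dot x_1,\dots,\dot x_{i-1}$. The quantities $\alpha_{i-1}$ and $\gamma_i$ are smooth functions of $(\bar x_{i-1},k)$, so their time derivatives are bounded as well. Thus
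\[
\dot\xi_i-\gamma_if_i=\frac{\dot\gamma_i}{\gamma_i}\xi_i-\gamma_i\dot\alpha_{i-1}
\]
is bounded.

We apply Lemma \ref{barrier} with $X=\bar x_i$, $v=x_{i+1}$, $\xi=\xi_i$, $\lambda=\lambda_i(k)$ and $\gamma=\gamma_i$. Condition (a) has just been checked, for a large enough $C$. When $\ell\ge1$, (\ref{H}) gives $\sigma_i=\ell$. If $i<n$, then $|\xi_{i+1}|<1$ gives $|x_{i+1}-P_i(\ell)|<w(\ell)/\mu_{i+1}$. If $i=n$, then (P3) gives $u=P_n(\ell)$. So (b) holds. By (P3), $\dot k=1$ whenever $\ell\ge1$, so the set $\{\ell\ge1\}$ has measure at most $k_*$. This gives (c).

Therefore $\ell$ is bounded, and so is $h(\xi_i)=\ell/\lambda_i$. The induction is complete. The solution stays in a compact subset of $D$, and the continuation theorem gives $t_f=\infty$.
\end{proof}

The next lemma is the central step. Restarting $\lambda_i$ from $0$ yields a bound on $\xi_i$ that does not depend on the past. Hence $x_{i+1}$ has a bound that is the same in all late rounds. The constraint on $x_i$ can then be released so quickly that $x_i$ hardly moves, while $\alpha_i$ is brought to zero.

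\begin{lemma}\label{steer}
There are constants $C_0$ and $j_0$, depending only on $f$, $\Theta$ and the design functions, with the following property. If a solution reaches $s=a_{n+1}$ in a round $j\ge j_0$, then at that moment $|x_i|\le C_0\varepsilon$ for all $i$.
\end{lemma}

\begin{proof}
For $s\in[0,a_{n+1}]$ we have $\dot k=1$, so we use $s$ as time. On this interval $u=\alpha_n$ and all $\mu_l\ge1$. Therefore
\begin{equation}\label{tube}
|x_{i+1}-P_i(\sigma_i)|\le w(\sigma_i)\le1,\qquad i=1,\dots,n .
\end{equation}
Let $F_1$ bound $\sum_l|f_l|$ when $|x_1|,\dots,|x_{n+1}|\le1$ and $\theta\in\Theta$. Put $C_0=1+2nF_1$, and take $j$ so large that $C_0\varepsilon<1/2$. We prove by induction on $i$ that, for $j$ large,
\begin{equation}\label{ind}
|x_i|\le C_0\varepsilon\quad\text{on }[a_{i+1},a_{n+1}].
\end{equation}
Assume (\ref{ind}) for all smaller indices. On $[a_i,a_{n+1}]$ we have $\mu_l=1$ for $l<i$, so (P2) gives $\xi_i=\mu_ix_i$ there. We treat three consecutive intervals.

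\emph{Reset: $a_i\le s\le a_i+\varepsilon$.} Here $\xi_i=x_i/\varepsilon$, so $|x_i|<\varepsilon$. In the time $\tau=(s-a_i)/\varepsilon\in[0,1]$,
\[
\frac{d\xi_i}{d\tau}=f_i,\qquad |\bar x_i|\le n,\qquad \Big|\frac{d\bar x_i}{d\tau}\Big|\le F_1+|f_i| .
\]
We apply Lemma \ref{barrier} with $X=\bar x_i$, $v=x_{i+1}$, $\xi=\xi_i$, $\gamma=1$, $\lambda=S(\tau)$ and $C=\max\{n,F_1,\max S'\}$. Condition (a) is displayed above. Condition (b) follows from (\ref{H}) and (\ref{tube}), since $\lambda=\lambda_i$ for $\tau>0$. Condition (c) holds because $\ell(0)=0$ and the interval has length $1$.

At $\tau=1$ we have $\lambda=1$, so $h(\xi_i)\le\Lambda$. That is,
\[
|x_i|\le\rho\varepsilon\quad\text{at }s=a_i+\varepsilon,\qquad \rho=\sqrt{\Lambda/(1+\Lambda)}<1 .
\]
The number $\rho$ depends neither on $j$ nor on the solution.

\emph{Release: $a_i+\varepsilon\le s\le a_i+\varepsilon+\varepsilon^2$.} Put $\rho'=(1+\rho)/2$. As long as $|x_i|\le\rho'\varepsilon$, the bound $\mu_i\le1/\varepsilon$ gives $|\xi_i|\le\rho'$. Then $\sigma_i\le\rho'^2/(1-\rho'^2)$, and (\ref{tube}) bounds $x_{i+1}$. Hence $|\dot x_i|\le F_2$, where $F_2$ depends neither on $j$ nor on the solution. Take $j$ so large that $F_2\varepsilon<\rho'-\rho$. In time $\varepsilon^2$ the block $x_i$ then moves by less than $(\rho'-\rho)\varepsilon$. So $|x_i|<\rho'\varepsilon<\varepsilon$ on the whole interval.

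\emph{Drift: $a_i+\varepsilon+\varepsilon^2\le s\le a_{n+1}$.} Now $\mu_i=1$. As long as $|x_i|\le1/2$, (P2) gives $\alpha_i=0$. Then $|x_{i+1}|\le1$ by (\ref{tube}), and $|\dot x_i|\le F_1$. The interval has length at most $2n\varepsilon$. Hence $|x_i|\le\varepsilon+2n\varepsilon F_1=C_0\varepsilon<1/2$ throughout.

Since $a_i+\varepsilon+\varepsilon^2\le a_{i+1}$, this proves (\ref{ind}). Only finitely many lower bounds on $j$ were imposed, and none depends on the solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\kappa^*$ and $\delta$ be given by Assumption 2 for $\eta=1/5$. Let $F_3$ bound $|f(x,u,\theta)|$ for $|x|\le1/4$, $|u|\le\max_{|x'|\le1/4}|\kappa^*(x')|$ and $\theta\in\Theta$. Since $\kappa^*$ occurs infinitely often in the sequence $(\kappa_j)$, we can fix a round $j\ge j_0$ with
\[
\kappa_j=\kappa^*,\qquad (nC_0+F_3)\varepsilon<\min\{\delta,1/4\}.
\]
Put $K=5j+4$. This choice does not involve $x(0)$. We claim that no solution reaches $k=K$.

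Suppose that one does, at time $t_2$. By Lemma \ref{steer}, $|x|\le nC_0\varepsilon$ when $s=a_{n+1}$ in round $j$. For $s\in[a_{n+1},4]$ all $\mu_l$ equal $1$, so by (P2)
\begin{equation}\label{local}
u=\beta_1(k)\kappa^*(x)\qquad\text{whenever }|x|\le1/4 .
\end{equation}
The interval $a_{n+1}\le s\le a_{n+1}+\varepsilon$ is traversed in time $\varepsilon$. On it, $|\dot x|\le F_3$ as long as $|x|\le1/4$. At its final time $t_1$ we therefore have $|x(t_1)|\le(nC_0+F_3)\varepsilon<\min\{\delta,1/4\}$.

On $[t_1,t_2]$ we have $\beta_1=1$. By (\ref{local}), $x$ solves $\dot x=f(x,\kappa^*(x),\theta)$ as long as $|x|\le1/4$. Assumption 2 keeps such a solution in the ball of radius $1/5$. Hence $|x|\le1/5$ on all of $[t_1,t_2]$, and
\[
\int_{t_1}^{t_2}|x|^2\,dt\le1/5 .
\]
However, for $s\in[3,4]$ we have $\beta_2=\chi=1$, so (\ref{k}) reads $\dot k=|x|^2$. Crossing this interval requires the integral to be at least $1$. This contradiction proves the claim.

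Thus $k<K$ along every solution, and Lemma \ref{compact} gives (i). Statement (iii) follows from (P1). By (i), $\dot x$ is bounded, so the integrable function $\min\{1,|x|^2\}$ is uniformly continuous. Barbalat's lemma gives $x(t)\to0$. The feedback (\ref{u}) is continuous on $D$ and vanishes at $(0,k_\infty)\in D$, so $u(t)\to0$. This proves (ii). Finally, for $t\ge1$ we have $k\ge1$ and $\mu_1\ge1$, so $|y|\le|\xi_1|<1$.
\end{proof}

\begin{remark}
The adaptive state acts as a clock that can slow down only near the origin. Each round squeezes the blocks, releases them one at a time, and then tests one local feedback. The clock may also converge in a round before the one used in the proof, and the conclusions are the same. By (i), the singularities of the controller on the boundary of $D$ are never approached, even asymptotically.
\end{remark}

\begin{remark}
As in Hou et al.\ (2015), the conclusion is boundedness and global convergence. We do not claim Lyapunov stability of the adaptive loop, a convergence rate, or robustness to measurement noise. The transient input may be very large. Some of the results cited in Section 1 give prescribed rates on their smaller classes of plants.
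\end{remark}

\subsection{Classes of Plants Covered}

For scalar blocks write $\sg{a}{p}=|a|^p\operatorname{sgn}a$, and consider the following local condition.
\begin{itemize}
\item[(L)] There are $L\ge1$, signs $\nu_i\in\{-1,1\}$ and rational numbers $p_i\ge1$, all unknown, such that near $(x,u)=0$ and for all $\theta\in\Theta$,
\[
f_i=\nu_ig_i\sg{x_{i+1}}{p_i}+\varphi_i,\qquad 1/L\le g_i\le L,\qquad |\varphi_i|\le L\sum_{l\le i}|x_l| .
\]
\end{itemize}
Given such signs and powers, and positive integers $c_i$, put $q_1=1$, $q_{i+1}=q_ip_i$ and
\begin{equation}\label{pow}
z_1=x_1,\qquad z_{i+1}=\sg{x_{i+1}}{q_{i+1}}+\nu_ic_iz_i,\qquad \kappa(x)=-\sg{\nu_nc_nz_n}{1/q_{n+1}} .
\end{equation}
These feedbacks form a library $\mathcal K_{\rm pow}$. When all $p_i=1$, the feedback (\ref{pow}) belongs to $\mathcal K_{\rm lin}$.

The next lemma is a local form of the constructions of Coron and Praly (1991) and Qian and Lin (2001). We include its proof for completeness.

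\begin{lemma}\label{loc}
Under (L), there are positive integers $c_1,\dots,c_n$ for which (\ref{pow}) has the property required of $\kappa^*$ in Assumption 2.
\end{lemma}

\begin{proof}
Give $x_l$ the weight $1/q_l$. Each $z_i$ is then $\mathcal C^1$ and homogeneous of degree $1$. Put $x_1^*=0$ and $x_{i+1}^*=-\sg{\nu_ic_iz_i}{1/q_{i+1}}$, and define
\[
W_i=\int_{x_i^*}^{x_i}\big\lceil\sg{r}{q_i}-\sg{x_i^*}{q_i}\big\rfloor^{2-1/q_i}dr,\qquad V_i=W_1+\dots+W_i .
\]
The integrand vanishes at the lower limit. It is $\mathcal C^1$ in the parameter $\sg{x_i^*}{q_i}$, which is itself a $\mathcal C^1$ function of $\bar x_{i-1}$. Hence $W_i$ is $\mathcal C^1$, its gradient vanishes where $z_i=0$, and $\partial W_i/\partial x_i=\sg{z_i}{2-1/q_i}$. The function $V_i$ is positive definite, homogeneous of degree $2$, and independent of $c_i$.

Since $q_r\le q_l$ for $r\le l$, near the origin $f_l$ lies in the interval
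\[
E_l=\Big\{\nu_lg\sg{x_{l+1}}{p_l}+\varphi:\ 1/L\le g\le L,\ |\varphi|\le L\sum_{r\le l}|x_r|^{q_r/q_l}\Big\}.
\]
Let $U_i(\bar x_i,x_{i+1})$ be the maximum of $\sum_{l\le i}(\partial V_i/\partial x_l)e_l$ over $e_l\in E_l$. It is continuous and homogeneous of degree $2$.

We choose the $c_i$ inductively so that $U_i(\bar x_i,x_{i+1}^*)<0$ for $\bar x_i\ne0$. Substitution gives
\[
U_i(\bar x_i,x_{i+1}^*)\le U_i(\bar x_i,0)-c_i^{1/q_i}z_i^2/L .
\]
If $z_i=0$ and $\bar x_i\ne0$, then $i>1$, $\bar x_{i-1}\ne0$, and $U_i(\bar x_i,0)=U_{i-1}(\bar x_{i-1},x_i^*)<0$. So for a large integer $c_i$ the right-hand side is negative on the compact set $\{V_i=1\}$. By homogeneity it is negative for all $\bar x_i\neq0$.

With $u=x_{n+1}^*=\kappa(x)$ we obtain $\dot V_n\le-aV_n$ near the origin, for some $a>0$. Homogeneity also gives $|x_l|\le AV_n^{1/(2q_l)}$ for a constant $A$. The two bounds of Assumption 2 follow.
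\end{proof}

\begin{corollary}\label{cor}
With $\mathcal K=\mathcal K_{\rm lin}$, the controller is $\mathcal C^\infty$ on $D$ and depends only on the dimensions. The conclusions of Theorem \ref{main} hold for it in each of the following cases.
\begin{itemize}
\item[(a)] The blocks are scalar and $f_i=\varphi_i(\bar x_i,\theta)+g_i(\bar x_{i+1},\theta)x_{i+1}$. Here $\varphi_i$ is $\mathcal C^1$ with $\varphi_i(0,\theta)=0$, and $g_i$ is continuous with $\nu_ig_i\ge b$, for unknown signs $\nu_i$ and an unknown $b>0$.
\item[(b)] The blocks are scalar, Assumption 1 holds, and (L) holds with all $p_i=1$.
\item[(c)] The map $f$ is $\mathcal C^1$ and independent of $\theta$, with $f(0,0)=0$ and a stabilizable linearization at the origin. Each $f_i(\bar x_i,\cdot)$ is surjective, or more generally has an image with convex hull $\R^{d_i}$.
\end{itemize}
With $\mathcal K=\mathcal K_{\rm pow}$, the controller is continuous on $D$, and the conclusions hold for all plants with scalar blocks that satisfy Assumption 1 and (L).
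\end{corollary}

\begin{proof}
Case (b) and the last assertion follow from Lemma \ref{loc}.

In case (a), take $e=\pm1$ and $v=-e\nu_ir$ with $r>0$. Then $ef_i\le\max_\Theta|\varphi_i(\bar x_i,\cdot)|-br$, which gives Assumption 1. Condition (L) holds with $p_i=1$ by continuity and compactness, so (a) is contained in (b).

In case (c), Assumption 1 holds by Remark 1. The gain matrices that make the linearization Hurwitz form a nonempty open set, so one of them is rational. It makes the origin locally exponentially stable, which gives Assumption 2.
\end{proof}

Case (a) contains every plant in Theorem 1 of Hou et al.\ (2015), with $\Theta$ the closure of the range of $\theta(\cdot)$.

\subsection{Necessary Features of the Scheme}

\begin{proposition}\label{nec}
Consider scalar plants and controllers $u=\alpha(x,k)$, $\dot k=\omega(x,k)$, with $k\in\R^m$ and $m\ge0$. Let $\alpha$ and $\omega$ be continuous on an open set $D\subset\R\times\R^m$. The value $k(0)$ may depend on $x(0)$.
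\begin{itemize}
\item[(a)] Suppose $D=\R\times\R^m$. Then there is a smooth $\varphi$ with $\varphi(0)=0$ such that, for the plant $\dot x=\varphi(x)+u$, every solution with $x(0)=1$ escapes in finite time.
\item[(b)] Suppose $\alpha(0,k)=0$ whenever $(0,k)\in D$. Then there is a smooth, odd, increasing bijection $g$ of $\R$ such that, for the plant $\dot x=x+g(u)$, no solution with $x(0)\ne0$ both stays in a compact subset of $D$ and has $x(t)\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $k_0$ be the initial value used for $x(0)=1$, and put
\[
A(x)=\max_{|k-k_0|\le1}\big(|\alpha(x,k)|+|\omega(x,k)|\big).
\]
Choose a smooth $\varphi$ with $\varphi(0)=0$ and $\varphi\ge A+2x^2(1+A)$ for $x\ge1$. As long as $|k-k_0|\le1$, we have $\dot x\ge2x^2(1+A)$ and $|\dot k|\le\dot x/(2x^2)$. Integration gives $|k-k_0|\le1/2$. So these inequalities persist, and $\dot x\ge2x^2$ forces finite escape.

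(b) Let $Q_1\subset Q_2\subset\cdots$ be compact subsets of $D$ such that every compact subset of $D$ lies in one of them. By compactness, there are numbers $r_N$ decreasing strictly to $0$ with $|\alpha|\le1/N$ on $Q_N\cap\{|x|\le r_N\}$. Put
\[
g(u)=\int_0^u\sum_{N\ge1}b_NS(N^2r^2-1)\,dr ,
\]
where $0<b_N\le2^{-N}r_N$ and the $b_N$ decrease fast enough to make $g$ smooth. Then $g$ is an odd increasing bijection, and $g(1/N)\le r_{N+1}/2$.

Suppose a solution stays in $Q_{N_0}$. Whenever $0<|x|\le r_{N_0}$, we have $r_{N+1}<|x|\le r_N$ for some $N\ge N_0$. Then $|g(u)|\le|x|/2$ and $x\dot x\ge x^2/2$. Hence $|x|$ never falls below $\min\{|x(0)|,r_{N_0}\}$.
\end{proof}

The plants in part (a) belong to case (a) of Corollary \ref{cor}. So the domain of a continuous controller for that class must be a proper subset. A static feedback has to be defined at every initial state, so one state is the minimum for a continuous time-invariant controller.

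The plant in part (b) satisfies Assumption 1 and is stabilized by the continuous feedback $u=-g^{-1}(2x)$. So, for controllers that vanish at $x=0$, Assumption 2 cannot be weakened to the existence of an arbitrary continuous stabilizer.

\section{Examples}

The following examples are verified analytically. All use the smooth controller with $\mathcal K_{\rm lin}$ unless stated otherwise.

\subsection{Academic Examples}

First consider
\[
\dot x_1=\theta_1x_1+\theta_2x_2+\theta_3x_2^3,\qquad
\dot x_2=\varphi(x_1,x_2)+\theta_4u+\theta_5u^3 .
\]
Here $\varphi$ is any $\mathcal C^1$ function vanishing at the origin, and $\theta_1(t)$ is bounded. Each of $\theta_2(t),\dots,\theta_5(t)$ varies in an unknown compact interval that excludes zero. This generalizes the numerical example of Hou et al.\ (2015), in which the linear and cubic terms have the same known sign. If their signs differ, the control coefficient changes sign as $|x_2|$ or $|u|$ grows. The cubic terms give Assumption 1 and the linear terms give (L), so Corollary \ref{cor}(b) applies.

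Next consider, with $\varphi$ as above,
\[
\dot x_1=x_1+x_2\cos(x_1+x_2),\qquad \dot x_2=\varphi(x_1,x_2)+u\cos(u+x_1).
\]
Both links are surjective and the linearization is controllable, so Corollary \ref{cor}(c) applies. For each fixed value of $x_2$ or $u$, the corresponding term vanishes at some $x_1\in[0,\pi]$. Thus neither link has a high-gain property that is uniform on compact sets.

Corollary \ref{cor}(c) also covers $\dot x=x+u^3-3u$. This plant has no continuous static global stabilizer $\alpha$, even when the model is known; the obstruction is of the kind found by Sontag and Sussmann (1980). Indeed, for $x>0$ we would need $\alpha^3-3\alpha<-x$, so $\alpha(x)\in(-\infty,-\sqrt3)\cup(0,\sqrt3)$. The second interval is impossible for $x>2$. By connectedness, $\alpha<-\sqrt3$ for all $x>0$. Symmetrically, $\alpha>\sqrt3$ for all $x<0$, which contradicts continuity at $0$.

\subsection{Realistic Example}

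The missile roll model of Hou et al.\ (2015) can be written as
\[
\dot x_1=x_2,\qquad \dot x_2=\theta_1(t)\,m_x(x_3),\qquad \dot x_3=\theta_2(u-x_3).
\]
The states are the roll angle, the roll rate and the aileron deflection. The parameters $\theta_1,\theta_2$ lie in unknown compact subsets of $(0,\infty)$. Their design needs a positive lower bound on $m_x(x_3)/x_3$ and a known function that dominates this ratio up to a constant.

Corollary \ref{cor}(b) needs only that $m_x$ be $\mathcal C^1$ and onto $\R$, with $m_x(0)=0$ and $m_x'(0)\ne0$. The roll moment may reverse any number of times, and its sign at the origin may be unknown. If $m_x$ instead has a zero of unknown odd order at the origin, the library $\mathcal K_{\rm pow}$ applies. Surjectivity of $m_x$ is an idealization, but it is already implied by the hypothesis of Hou et al.

\section{Conclusion}

Under Assumptions 1 and 2, one scalar adaptive state suffices to drive an unknown pure-feedback system to the origin with all signals bounded. Bounding functions, control directions and nonvanishing control coefficients are not needed. The controller is smooth on its domain when a rational linear feedback provides the local stabilization. Useful bounds on the transient input, and robustness to measurement noise, remain open for this class.

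\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bechlioulis, C. P., and Rovithakis, G. A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50, 1217--1226.
\item Berger, T., Ilchmann, A., and Ryan, E. P. (2021). Funnel control of nonlinear systems. \emph{Mathematics of Control, Signals, and Systems}, 33, 151--194.
\item Coron, J.-M., and Praly, L. (1991). Adding an integrator for the stabilization problem. \emph{Systems \& Control Letters}, 17, 89--104.
\item Dashkovskiy, S., and Pavlichkov, S. (2010). Input-to-state stabilization of the perturbed systems in the generalized triangular form. arXiv:1008.4674.
\item Dashkovskiy, S., and Pavlichkov, S. (2016). Constructive design of adaptive controllers for nonlinear MIMO systems with arbitrary switchings. \emph{IEEE Transactions on Automatic Control}, 61.
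\item Fu, M., and Barmish, B. R. (1986). Adaptive stabilization of linear systems via switching control. \emph{IEEE Transactions on Automatic Control}, 31, 1097--1103.
\item Hou, M., Deng, Z., and Duan, G. (2015). Adaptive control of uncertain pure-feedback nonlinear systems. arXiv:1509.01337.
\item Ilchmann, A., Ryan, E. P., and Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 7, 471--493.
\item Korobov, V. I., and Pavlichkov, S. S. (2005). The solution of the global controllability problem for the triangular systems in the singular case. arXiv:math/0509064.
\item Krsti\'c, M., Kanellakopoulos, I., and Kokotovi\'c, P. V. (1995). \emph{Nonlinear and Adaptive Control Design}. Wiley.
\item Li, F., and Liu, Y. (2018). Control design with prescribed performance for nonlinear systems with unknown control directions and nonparametric uncertainties. \emph{IEEE Transactions on Automatic Control}, 63. doi:10.1109/TAC.2018.2794886.
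\item Lin, W., and Qian, C. (2002). Adaptive control of nonlinearly parameterized systems: the smooth feedback case. \emph{IEEE Transactions on Automatic Control}, 47, 1249--1266.
\item M\aa rtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6, 87--91.
\item Nussbaum, R. D. (1983). Some remarks on a conjecture in parameter adaptive control. \emph{Systems \& Control Letters}, 3, 243--246.
\item Pavlichkov, S. S., and Ge, S. S. (2009). Global stabilization of the generalized MIMO triangular systems with singular input-output links. \emph{IEEE Transactions on Automatic Control}, 54, 1794--1806.
\item Qian, C., and Lin, W. (2001). A continuous feedback approach to global strong stabilization of nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 46, 1061--1079.
\item Sontag, E. D., and Sussmann, H. J. (1980). Remarks on continuous feedback. \emph{Proceedings of the 19th IEEE Conference on Decision and Control}, 916--921.
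\item Wang, C., Hill, D. J., Ge, S. S., and Chen, G. (2006). An ISS-modular approach for adaptive neural control of pure-feedback systems. \emph{Automatica}, 42, 723--731.
\item Ye, X., and Jiang, J. (1998). Adaptive nonlinear design without a priori knowledge of control directions. \emph{IEEE Transactions on Automatic Control}, 43, 1617--1621.
\item Zhang, J., and Liu, Y. (2011). A new approach to adaptive control design without overparametrization for a class of uncertain nonlinear systems. \emph{Science China Information Sciences}, 54. doi:10.1007/s11432-011-4299-3.
\item Zheng, S., Wang, S., Chen, X., and Xie, Y. (2020). Logic-based switching finite-time stabilization with applications in mechanical systems. arXiv:2001.11200.
\end{list}

\end{document}
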